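# A Short Convergence Proof for a Corrected Feasible SQP Algorithm with Equality Constrained Sub-Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Luo, Chen, Luo and Zhu stated that their feasible sequential quadratic programming (SQP) algorithm converges globally and one-step superlinearly without strict complementarity. Both statements are false as printed. On strictly convex quadratic programs, with exact Hessians, the algorithm can converge to a non-KKT point, or to the solution at a linear rate. We change the formulas for the directions, keep the line search and the single equality constrained sub-problem per iteration, and give a short, self-contained proof of both statements for the corrected algorithm. The assumptions are the original ones. Twice continuously differentiable data, independent active gradients, bounded iterates and uniformly bounded, uniformly positive definite matrices give global convergence. Strong second-order sufficiency and a Dennis–Moré condition then give the superlinear rate.**

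***Index Terms*—Nonlinear programs, Feasible SQP method, Equality constrained quadratic programming, Global convergence, Superlinear convergence, Counterexample**

## I. Introduction

We study the program

$$\min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\ \ j\in I=\{1,\dots,m\},\tag{1}$$

where $f,g_j:R^n\to R$. Its feasible set is $X$, and its Lagrangian is $L(x,u)=f(x)+\sum_j u_jg_j(x)$. We call $(x,u)$ a KKT pair, and $x$ a KKT point, if

$$x\in X,\quad u\ge0,\quad \nabla_xL(x,u)=0,\quad u_jg_j(x)=0\ \ (j\in I).$$

The SQP methods of Han [2] and Powell [3] take their step from the quadratic program (QP)

$$\min\ \nabla f(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad g_j(x)+\nabla g_j(x)^Td\le0,\ \ j\in I.\tag{2}$$

Spellucci [4] and Facchinei and Lucidi [5] select a working set $W\subseteq I$ and use instead

$$\min\ \nabla f(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad g_j(x)+\nabla g_j(x)^Td=0,\ \ j\in W,\tag{3}$$

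which is a single linear system. The local analysis in [5] does not need strict complementarity. Facchinei and Lazzari [6] obtained local methods that also keep the iterates feasible, and theirs is the closest earlier result to our Section IV. Globally convergent feasible methods have been built on (2) [7], or on several linear systems per iteration [8, 9, 10].

Following Zhu, Zhang and Geng [11], Luo, Chen, Luo and Zhu [1] proposed a feasible method, called Algorithm A, that solves one variant of (3) per iteration. Their main results are:

1) every accumulation point is a KKT point [1, Theorem 3.2];

2) the rate is one-step superlinear, without strict complementarity [1, Theorem 4.5].

**Neither result holds for Algorithm A**, so neither can be proved as printed. Section V gives a counterexample to each. We prove both conclusions in full, under the assumptions of [1] (H2.1–H4.2 below), for a corrected method, Algorithm C. For Algorithm A itself we prove the rate under two further assumptions: strict complementarity, and a sufficient slack in the inactive constraints.

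The proof is short because the search arc separates two tasks. Its tangent at $t=0$ is an explicit feasible descent direction, which gives global convergence. Its endpoint at $t=1$ is a corrected Newton point, which gives the rate. Near the solution the tangent has length of third order in the error, whereas the endpoint lowers $f$ by at least a constant times the squared error. The unit step is therefore accepted. Convergence of the whole sequence follows from the same estimate. Unlike [1], we need no separate proof that the steps tend to zero, no identification of the active set, and no outside theorem on SQP rates.

The ingredients have earlier sources. Step 1 below is from [1], and the working set is of the type used in [5]. The tangent is a tilted gradient projection [12], safeguarding the fast step as in [13]. Arc searches with a second-order correction go back to [14], and an inward shift slightly smaller than the squared step appears in [8]. Parabolic arcs joining a safe tangent to a faster trial point are used in [15]. Deducing acceptance of the unit step from superlinearity of the step is the idea of [16]. Our contribution is the counterexamples and the arrangement of these ideas into a short proof.

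Section II states the algorithms. Sections III and IV prove global and superlinear convergence, and Section V gives the counterexamples.

## II. Description of Algorithm

Let $I(x)=\{j\in I: g_j(x)=0\}$. For $S\subseteq I$, write $g_S$ for the vector $(g_j)_{j\in S}$ and $\nabla g_S$ for the matrix with columns $\nabla g_j$, $j\in S$. The vector of ones is $e$, an empty determinant is $1$, and multiplier vectors are extended by zeros when necessary. We usually omit the iteration index. Functions without an argument are evaluated at $x=x^k$.

**Algorithm C.**

*Step 0. Initialization.* Choose $x^0\in X$, a symmetric positive definite $H_0$, $\varepsilon_0\in(0,1)$ and $\alpha\in(0,\frac12)$.

*Step 1. Approximate active set.* Take the first $\varepsilon$ among $\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$ for which
$$J=\{j\in I: g_j\ge-\varepsilon\},\qquad A=\nabla g_J$$
satisfy $\det(A^TA)\ge\varepsilon$. Put $B=(A^TA)^{-1}A^T$ and $v=-B\nabla f$.

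*Step 2. Sub-problem.* Put
$$r=\nabla f+Av,\qquad p_j=\max\{g_j,-v_j\}\ \ (j\in J),\qquad \sigma=(\|r\|^2+\|p\|^2)^{1/2}.\tag{4}$$
If $\sigma=0$, stop. Otherwise solve (3) with $H=H_k$ and $W=\{j\in J:g_j+v_j\ge0\}$. Let $d_0$ be the solution and $b$ its multiplier.

*Step 3. Feasible descent direction.* Put
$$d=-\theta\big(r+B^T(p+\delta e)\big),\qquad \theta=\min\{1,\sigma^2\},\qquad \delta=\frac{\sigma^2}{2|v^Te|+1}.\tag{5}$$

*Step 4. Correction.* Put
$$c_j=\begin{cases}g_j(x+d_0),&j\in W,\\ \max\{g_j(x+d_0),0\},&j\in J\setminus W,\end{cases}\qquad \eta=\|d_0\|^{3/2}\|c\|^{1/2},\tag{6}$$
$$y=x+d_0-B^T(c+\eta e),\qquad \tilde d=y-x-d.\tag{7}$$

*Step 5. Line search.* Let $t_k$ be the first $t$ among $1,\frac12,\frac14,\dots$ such that
$$f(x+td+t^2\tilde d)\le f(x)+\alpha t\nabla f(x)^Td,\tag{8}$$
$$x+td+t^2\tilde d\in X.\tag{9}$$

*Step 6. Update.* Set $x^{k+1}=x+t_kd+t_k^2\tilde d$, choose a symmetric positive definite $H_{k+1}$, and return to Step 1 with $k+1$ in place of $k$.

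**Algorithm A** of [1] has the same Steps 0, 1, 5 and 6, and a further parameter $\tau\in(2,3)$. Its vector $d_0$ minimizes the objective of (3) subject to
$$\hat p+A^Td=0,\qquad \hat p_j=\begin{cases}-v_j,&v_j<0,\\ g_j,&v_j\ge0.\end{cases}\tag{10}$$
It stops if $d_0=0$, and otherwise uses
$$d=d_0-\hat\delta B^Te,\qquad \hat\delta=\frac{\|d_0\|\,d_0^THd_0}{2|v^Te|\,\|d_0\|+1},\tag{11}$$
$$\tilde d=-B^T\big(\|d_0\|^\tau e+g_J(x+d)-g_J-A^Td\big).\tag{12}$$

The following assumptions are in force throughout.

**H2.1** $X\neq\emptyset$, and $f$ and the $g_j$ are twice continuously differentiable.

**H2.2** $\nabla g_{I(x)}(x)$ has full column rank at every $x\in X$.

With $N=\nabla g_W$, the optimality conditions of (3) are
$$M(H,N)\begin{pmatrix}d_0\\ b\end{pmatrix}=-\begin{pmatrix}\nabla f\\ g_W\end{pmatrix},\qquad M(H,N)=\begin{pmatrix}H&N\\N^T&0\end{pmatrix}.\tag{13}$$
The matrix $M(H,N)$ is nonsingular whenever $N$ has full column rank and $H$ is positive definite on $\ker N^T$. Indeed, a null vector $(z,\lambda)$ has $N^Tz=0$ and $z^THz=0$, so $z=0$ and then $\lambda=0$.

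**Lemma 2.1** For each $\bar x\in X$ there is $\bar\varepsilon>0$ such that, at every $x\in X$ near $\bar x$, Step 1 terminates with $J\supseteq I(\bar x)$ and $\det(A^TA)\ge\bar\varepsilon$.

*Proof.* Choose $\bar\varepsilon=2^{-i}\varepsilon_0$ smaller than the Gram determinant of $\nabla g_{I(\bar x)}(\bar x)$ and than every $|g_j(\bar x)|$ with $j\notin I(\bar x)$. Near $\bar x$, the value $\bar\varepsilon$ selects exactly $I(\bar x)$ and passes the test. Hence Step 1 ends with $\varepsilon\ge\bar\varepsilon$, which gives both claims. ∎

**Lemma 2.2** Let $x\in X$, and compute $v,\sigma,d$ from any $J\supseteq I(x)$ for which $\nabla g_J(x)$ has full column rank.

1) $\sigma=0$ if and only if $x$ is a KKT point, and then $v$ is its multiplier.

2) If $\sigma>0$, then
$$\nabla f(x)^Td<0,\qquad \nabla g_j(x)^Td<0\quad(j\in I(x)).\tag{14}$$

*Proof.* 1) The equations $r=0$, $p=0$ are the KKT conditions for $(x,v)$. Conversely, a KKT multiplier $u$ vanishes outside $J$ and satisfies $\nabla f+Au_J=0$, so $u_J=v$.

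2) Either $p_j=-v_j$, or $p_j=g_j\le0$ and $p_j+v_j\ge0$. In both cases $v_jp_j\le-p_j^2$. Since $A^Tr=0$ and $B\nabla f=-v$,
$$\nabla f^Td=\theta\big(-\|r\|^2+v^Tp+\delta v^Te\big)\le-\tfrac12\theta\sigma^2<0.$$
Also $A^Td=-\theta(p+\delta e)$, and $p_j\ge0$ for $j\in I(x)$. ∎

## III. Global Convergence of Algorithm

**Lemma 3.1** Let $\bar x\in X$ and $\bar d$ satisfy (14), and let $R>0$. There is $\bar t\in(0,1]$ such that (8) and (9) hold whenever $0<t\le\bar t$, $\|\tilde d\|\le R$, $x\in X$, and $(x,d)$ is near $(\bar x,\bar d)$.

*Proof.* For $\varphi=f$ or $g_j$ we have, uniformly,
$$\varphi(x+td+t^2\tilde d)=\varphi(x)+t\nabla\varphi(x)^Td+O(t^2).$$
For $f$ and for $j\in I(\bar x)$, the slope stays below a negative constant. As $\alpha<1$ and $g_j(x)\le0$, the required inequalities follow for small $t$. The other constraints remain negative by continuity. ∎

Lemmas 2.1, 2.2 and 3.1 show that Algorithm C is well defined, that its iterates are feasible, and that $f(x^k)$ decreases strictly.

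**H3.1** The sequence $\{x^k\}$ is bounded, and there are $a_2\ge a_1>0$ with $a_1\|z\|^2\le z^TH_kz\le a_2\|z\|^2$ for all $k$ and $z$.

Call a subsequence *regular at* $\bar x$ if it converges to $\bar x$ and both $J$ and $W$ are constant on it. Apart from finitely many terms, every convergent subsequence is a finite union of regular ones. On a regular subsequence, Lemma 2.1 shows that $J\supseteq I(\bar x)$ and that $\nabla g_J(\bar x)$ has full column rank. This has two consequences.

(a) With $J$ fixed, $B,v,\sigma,d$ are Lipschitz functions of $x$ near $\bar x$, and Lemma 2.2 applies to their values at $\bar x$.

(b) By H3.1, the matrices $M(H,N)$ lie in a compact set of nonsingular matrices, so their inverses are bounded.

**Theorem 3.2** Under H2.1, H2.2 and H3.1, Algorithm C either stops at a KKT point of (1), or generates an infinite sequence all of whose accumulation points are KKT points.

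*Proof.* The finite case is Lemma 2.2. Otherwise, let $\bar x$ be an accumulation point. By monotonicity, $f(x^k)\to f(\bar x)$. Suppose that $\bar x$ is not a KKT point, and take a subsequence regular at $\bar x$. By (a), $d$ tends to a vector $\bar d$ satisfying (14) at $\bar x$. By (b), $d_0$ is bounded, and hence so is $\tilde d$. Lemma 3.1 gives $t_k\ge\bar t/2$ eventually on this subsequence. Then (8) keeps $f(x^k)-f(x^{k+1})$ above a positive constant infinitely often, a contradiction. ∎

## IV. The Rate of Convergence

We now suppose that the sequence is infinite and that H3.1 holds, together with two more assumptions.

**H4.1** Some accumulation point $x^*$ belongs to a KKT pair $(x^*,u^*)$ for which $G=\nabla^2_{xx}L(x^*,u^*)$ is positive definite on $\ker\nabla g_{I^+}(x^*)^T$, where $I^+=\{j:u_j^*>0\}$.

**H4.2** $\|(\nabla^2_{xx}L(x^k,b^k)-H_k)d_0^k\|=o(\|d_0^k\|)$ as $k\to\infty$.

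In [1], H4.2 is written with the direction (11). That direction differs from the QP solution by $O(\|d_0\|^3)$, so the two forms agree as $d_0\to0$.

Taylor's formula for $L(\cdot,u^*)$ gives, as $z\to x^*$,
$$f(z)-f(x^*)=\tfrac12(z-x^*)^TG(z-x^*)-\sum_{j\in I^+}u_j^*g_j(z)+o(\|z-x^*\|^2).\tag{15}$$
We begin with the classical quadratic growth property.

**Lemma 4.1** There is $\gamma>0$ such that $f(z)-f(x^*)\ge\gamma\|z-x^*\|^2$ for all $z\in X$ near $x^*$.

*Proof.* Otherwise there are feasible $z^i\to x^*$ with $\rho_i=\|z^i-x^*\|>0$, $f(z^i)-f(x^*)\le\rho_i^2/i$ and $(z^i-x^*)/\rho_i\to h\ne0$. The terms $-u_j^*g_j(z^i)$ in (15) are nonnegative, so each is $O(\rho_i^2)$. Hence $\nabla g_{I^+}(x^*)^Th=0$. Dropping these terms from (15) gives $h^TGh\le0$, contrary to H4.1. ∎

In the next two lemmas, limits are taken along a subsequence regular at $x^*$, and $\Delta=x^k-x^*$. We have $\Delta\ne0$, since the algorithm would stop at $x^*$.

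**Lemma 4.2** $I^+\subseteq W\subseteq I(x^*)$ and $\Delta+d_0=o(\|\Delta\|)$.

*Proof.* By (a), $g_j+v_j\to g_j(x^*)+u_j^*$ for $j\in J$. The limit is positive on $I^+$ and negative outside $I(x^*)$, which gives the inclusions. Therefore $\nabla f+Nu_W^*=\nabla_xL(x,u^*)$ and $g_W(x^*)=0$, and (13) yields
$$M(H,N)\begin{pmatrix}d_0\\ b-u_W^*\end{pmatrix}=-\begin{pmatrix}\nabla_xL(x,u^*)\\ g_W\end{pmatrix}=-\begin{pmatrix}G\Delta\\ N^T\Delta\end{pmatrix}+o(\|\Delta\|).$$
By (b), $d_0$ and $b-u_W^*$ are $O(\|\Delta\|)$. So H4.2 gives $Hd_0=Gd_0+o(\|\Delta\|)$, and
$$M(G,N)\begin{pmatrix}\Delta+d_0\\ b-u_W^*\end{pmatrix}=o(\|\Delta\|).$$
The matrix tends to $M(G,\nabla g_W(x^*))$, which is nonsingular by H4.1 because $W\supseteq I^+$. ∎

**Lemma 4.3** Eventually $t_k=1$, and $x^{k+1}-x^*=o(\|\Delta\|)$.

*Proof.* The trial point for $t=1$ is $y$. Write $y=x+d_0+w$, where $w=-B^T(c+\eta e)$. By Lemma 4.2, $\|d_0\|/\|\Delta\|\to1$ and $g_j(x+d_0)=g_j(x^*)+o(\|\Delta\|)$. Since $W\subseteq I(x^*)$, definition (6) gives
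$$c=o(\|\Delta\|),\qquad \eta=o(\|\Delta\|^2),\qquad w=o(\|\Delta\|).$$
Thus $y-x^*=o(\|\Delta\|)$, and it remains to check (9) and (8) at $t=1$.

We have $A^Tw=-c-\eta e$, and
$$\|d_0\|\,\|w\|=O\big(\|d_0\|\,\|c\|+\|d_0\|\eta\big)=\eta\cdot O\big(\sqrt{\|c\|/\|d_0\|}+\|d_0\|\big)=\eta\cdot o(1).$$
Hence, for $j\in J$,
$$g_j(y)=g_j(x+d_0)+\nabla g_j^Tw+O(\|d_0\|\,\|w\|)=\big[g_j(x+d_0)-c_j\big]-\eta\,(1+o(1)).\tag{16}$$
The bracket is nonpositive, and constraints outside $J$ are inactive at $x^*$. So $y\in X$ eventually.

For $j\in I^+\subseteq W$ the bracket is zero, so $g_j(y)=o(\|\Delta\|^2)$. Then (15) gives $f(y)-f(x^*)=o(\|\Delta\|^2)$, and by Lemma 4.1,
$$f(x)-f(y)\ge\gamma\|\Delta\|^2+o(\|\Delta\|^2).$$
On the other hand, (a) gives $\sigma=O(\|\Delta\|)$, so $d=O(\sigma^3)=O(\|\Delta\|^3)$ by (5). Therefore (8) holds at $t=1$ eventually. ∎

**Theorem 4.4** Under H2.1, H2.2, H3.1, H4.1 and H4.2, an infinite sequence generated by Algorithm C converges to $x^*$, has $t_k=1$ for all large $k$, and satisfies
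$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*Proof.* Splitting into regular subsequences shows that Lemma 4.3 holds along every subsequence converging to $x^*$. Hence there are $\rho>0$ and $k_0$ such that
$$k\ge k_0,\ \ \|x^k-x^*\|<\rho\quad\Longrightarrow\quad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|,$$
since otherwise some subsequence converging to $x^*$ would violate that lemma. As $x^*$ is an accumulation point, the premise holds for some $k$, and then for all later $k$. So $x^k\to x^*$, and Lemma 4.3 applies to the whole sequence. ∎

This completes the analysis of Algorithm C. The same argument recovers a restricted form of [1, Theorem 4.5] for the unmodified method.

**Proposition 4.5** Let Algorithm A generate an infinite sequence satisfying H2.1–H4.2. Suppose also that $I^+=I(x^*)$ and that $g_j(x^*)<-\varepsilon_0$ for $j\notin I(x^*)$. Then the conclusions of Theorem 4.4 hold.

*Proof.* It suffices to prove Lemma 4.3 for Algorithm A. Near $x^*$ we have $J=I^+$ and $v>0$. The sub-problem is therefore (3) with $W=J$, and Lemma 4.2 applies. By (11) and (12), $d-d_0=O(\|\Delta\|^3)$ and $\tilde d=O(\|\Delta\|^2)$. So $y=x+d+\tilde d$ satisfies $y-x^*=o(\|\Delta\|)$ and
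$$g_J(y)=g_J(x+d)+A^T\tilde d+O(\|\Delta\|^3)=-\|d_0\|^\tau e+O(\|\Delta\|^3).$$
Since $2<\tau<3$, eventually $y\in X$, and (15) gives $f(y)-f(x^*)=o(\|\Delta\|^2)$.

Put $D=d_0^THd_0\ge a_1\|d_0\|^2$ and $S=-\sum_ju_j^*g_j(x)\ge0$. Lemma 4.2 and H4.2 give $\Delta^TG\Delta=D+o(D)$. From (15), (13) and $b\to u_J^*>0$ we obtain
$$f(x)-f(y)=\tfrac12D+S+o(D),\qquad -\nabla f^Td=D-b^Tg_J+o(D)=D+S+o(D+S).$$
As $\alpha<\frac12$, (8) holds at $t=1$ eventually. ∎

## V. Counterexamples

Both examples run Algorithm A with $\varepsilon_0=\frac12$, $\alpha=\frac14$ and $\tau=\frac94$, the values used in the experiments of [1]. The objective is a strictly convex quadratic, and the constraints are $g_j(x)=-x_j\le0$. Every $H_k$ is the exact Hessian, which the BFGS update leaves unchanged.

When all coordinates lie in $[0,\frac12]$, Step 1 gives $J=I$, and $A$ and $B$ are minus the identity. Thus (10)–(12) become
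$$v=\nabla f,\qquad d_0=\hat p,\qquad d=d_0+\hat\delta e,\qquad \tilde d=\|d_0\|^\tau e.$$

**Example 5.1 (Theorem 3.2 of [1] is false).** Let $n=m=1$, $f(x)=9(x-\frac14)^2$, $H_k=18$ and $x^0=\frac12$. The only KKT point is $\frac14$.

For $x\in(\frac13,\frac12]$ we have $v=18x-\frac92>0$ and $d_0=-x\neq0$. With $q=36x^2-9x+1>0$, we get $\hat\delta=18x^3/q$, and so
$$d=-\frac{x(3x-1)(6x-1)}{q}<0,\qquad x+d-\frac13=\frac{(3x-1)(18x^2-6x+1)}{3q}>0.$$
Since $\tilde d>0$, every trial point $x+td+t^2\tilde d$ with $0<t\le1$ exceeds $\frac13$. Since $f'(x)d<0$ and $g_1(x)<0$, the line search terminates and lowers $f$. As $f$ is increasing on $[\frac14,\infty)$, it follows that $\frac13<x^{k+1}<x^k$.

The sequence is therefore infinite and converges to a point of $[\frac13,\frac12)$, which is not a KKT point. Assumptions H2.1, H2.2 and H3.1 all hold.

The error in [1] lies in its Lemma 2.2, which uses $b^T\hat p\le0$. Definition (10) ensures only $v^T\hat p\le0$. In this example $b^T\hat p=\frac92x>0$.

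**Example 5.2 (Theorem 4.5 of [1] is false).** Let $n=m=2$ and
$$f(x)=\tfrac12(x_1^2-x_1x_2+x_2^2).$$
The solution is $x^*=0$, with $u^*=0$. Consider $x=(s,\rho)$ with $0<s\le\frac12$ and $0\le\rho<s/2$. Then
$$v=\big(s-\tfrac\rho2,\ \rho-\tfrac s2\big),\qquad v_1>0>v_2,\qquad d_0=\big(-s,\ \tfrac s2-\rho\big)\ne0.$$
The trial point for $t=1$ is the feasible point
$$y=\big(\omega,\ \tfrac s2+\omega\big),\qquad \omega=\hat\delta+\|d_0\|^\tau=O(s^{9/4}).$$
Here and below the estimates are uniform in $\rho$ as $s\to0$. Moreover,
$$\begin{aligned}f(y)-f(x)-\tfrac14\nabla f^Td&=\tfrac18s^2-\tfrac12(s^2-s\rho+\rho^2)+\tfrac14\Big[s\big(s-\tfrac\rho2\big)+\big(\tfrac s2-\rho\big)^2\Big]+o(s^2)\\&=-\tfrac3{64}s^2-\tfrac14\big(\rho-\tfrac s4\big)^2+o(s^2).\end{aligned}$$
So there is $s_0\in(0,\frac12]$ such that, for $s\le s_0$, the unit step is accepted and $\omega\le s/4$.

The problem is symmetric in the two coordinates. After they are exchanged, the new iterate has the same form, with
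$$s'=\tfrac s2+\omega\le\tfrac34s,\qquad \rho'=\omega<\tfrac12s'.$$
Starting from $x^0=(s_0,0)$, we obtain an infinite sequence with $s_k\to0$, $s_{k+1}/s_k\to\frac12$ and $\rho_k/s_k\to0$. Hence
$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to\frac12.$$

All of H2.1–H4.2 hold, and the left side of H4.2 is identically zero. The rate is lost because, when $u_j^*=0$, the branch $v_j<0$ of (10) can recur forever and alter the Newton step at first order. The example also shows that the assumption $I^+=I(x^*)$ cannot be dropped from Proposition 4.5.

## VI. Conclusion

The two convergence theorems of [1] fail for the algorithm stated there. With the directions (4)–(7), both hold under the original assumptions H2.1–H4.2, without strict complementarity. The corrected method still has feasible iterates, decreasing objective values and one equality constrained QP per iteration. Its analysis uses only Taylor's formula, compactness and the nonsingularity of the matrix in (13). We have not tested it numerically.
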